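# The Multiplicity of Spectral Connectivity in Low Dimensional Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit for spectral clustering minimises the second eigenvalue of the graph Laplacian of the projected data, an objective which may fail to be smooth where that eigenvalue is repeated. We ask how large its multiplicity can be when similarities are Gaussian and the projection has dimension $l$. For $l=1$ the eigenvalue is simple, by classical total positivity. Our main result is that for $l=2$ the multiplicity is bounded by an absolute constant, whatever the dataset, its size and the scaling parameter. More generally, for distinct points in the plane the $j$-th eigenvalue has multiplicity $\mathcal O(j)$. This is an analogue of the bounds of Cheng and Nadirashvili for surfaces, although the similarity graph is complete and nodal domains carry no information. The proof uses instead the intersections of two random walks built from the eigenspace. For $l=3$ no such bound exists: $N$ points can produce multiplicity of order $\sqrt N$.

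**keywords:** Spectral clustering · projection pursuit · eigenvalue multiplicity · Gaussian kernel · string graphs

## 1 Introduction

The second eigenvalue of a graph Laplacian measures how strongly a dataset resists being split in two, and its eigenvector indicates where the split should be made. When the eigenvalue is repeated there is a whole space of such eigenvectors, and the eigenvalue need not depend smoothly on the data.

Hofmeyr, Pavlidis and Eckley (2015) meet this difficulty when minimising the eigenvalue over $l$-dimensional projections. They cannot rule out repeated eigenvalues, and so equip their algorithm with an optimality check whose cost is quadratic in the multiplicity. They report that the check is almost never needed, in experiments which use the Gaussian kernel and $l=2$. A Laplacian with arbitrary positive weights on $N$ vertices can have a second eigenvalue of multiplicity $N-1$. This raises the question of whether a low dimensional projection itself limits the multiplicity.

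Such limits are known for local operators. Cheng (1976) bounded eigenvalue multiplicities on a surface in terms of its genus. After an improvement by Besson (1980), Nadirashvili (1987) obtained the bound $2j-1$ for the $j$-th eigenvalue on the sphere. Colin de Verdière (1986) showed that no bound exists in dimension three. Colin de Verdière (1990) and van der Holst (1995) gave discrete versions for planar graphs, under non-degeneracy conditions which exclude examples such as stars. These upper bounds rest on nodal domains, which are uninformative on a complete graph. Nodal counts can also fail for continuous non-local operators (Andrews and Chen, 2025). Lee and Makarychev (2008) avoid nodal domains, but assume volume doubling and a Poincaré inequality, neither of which holds uniformly over datasets. We know of no earlier bound, independent of $N$, for Gaussian similarity graphs on arbitrary planar data.

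In this paper we prove such a bound. It is linear in the index of the eigenvalue, as in Nadirashvili's theorem. It covers the standard and normalised Laplacians and their microcluster approximations. We also show that it fails in dimension three. The plane is therefore the largest dimension in which the multiplicity of spectral connectivity is bounded.

Section 2 fixes notation. Section 3 presents the result for the plane and its consequences for projection pursuit, and Section 4 treats higher dimensions. Section 5 concludes, and all proofs are given in Appendix A.

## 2 Background

Let $p_1,\dots,p_N\in\mathbb R^l$ be the projected data and let $\sigma>0$ be the scaling parameter. The affinity matrix, degrees and Laplacians are

$$A_{ab}=\exp\left(-\frac{|p_a-p_b|^2}{2\sigma^2}\right),\qquad d_a=\sum_b A_{ab},\qquad L=D-A,\qquad L_{\mathrm N}=D^{-1/2}LD^{-1/2},$$

where $D=\mathrm{diag}(d_a)$. We write $\lambda_j(\cdot)$ for the $j$-th smallest eigenvalue. If the points are distinct then $A$ is positive definite. Hofmeyr et al. also transform the projected points to reduce the influence of outliers. This only produces another configuration in $\mathbb R^l$, and so is covered by our upper bounds.

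In their microcluster approximation each $p_a$ carries a count $n_a$. The matrix $L$ is replaced by $\mathrm{diag}(\sum_b n_bA_{ab})-(\sqrt{n_an_b}A_{ab})$, and $L_{\mathrm N}$ by the normalised Laplacian of the weights $n_an_bA_{ab}$.

If $M$ is any of these four matrices and $\lambda\in\mathbb R$, then

$$M-\lambda I=\Gamma(H-A)\Gamma \tag{1}$$

for some diagonal $H$ and positive diagonal $\Gamma$. For example, $H=D-\lambda I$ for $L$, and $H=(1-\lambda)D$ for $L_{\mathrm N}$. When $\lambda=\lambda_j(M)$, the matrix $H-A$ has fewer than $j$ negative eigenvalues, and its nullity is the multiplicity of $\lambda$.

## 3 Projections into the Plane

Our main result allows an arbitrary diagonal, and so treats all normalisations at once.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $p_1,\dots,p_N$ be distinct points in $\mathbb R^2$, let $\sigma>0$, and let $H$ be any real diagonal matrix. If $H-A$ has fewer than $j$ negative eigenvalues, then*

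$$\dim\ker(H-A)\le C_0\,j .$$

The proof starts from an $m$-dimensional space of null vectors, which assigns to each datum a direction in $\mathbb R^m$. A suitable choice of basis makes these directions isotropic. It also yields a random walk on the data along which, up to a scalar factor, the direction is a martingale. When $m$ is large, two independent walks keep nearly orthogonal directions throughout. The Gaussian kernel then makes it unlikely that their paths cross in the plane. On the other hand, if the paths rarely cross then a separator theorem breaks the walk into many almost invariant sets, and $H-A$ has too many negative eigenvalues.

The main obstacle is a tight group of points. Within it all similarities are nearly equal, as in the complete graph with its large multiplicity, and crossings are not penalised. We use the analyticity of the kernel to show that the walk spends little time in such groups.

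Several ingredients are borrowed. Normalising the rows of an eigenvector matrix follows Ng, Jordan and Weiss (2002) and Lee, Oveis Gharan and Trevisan (2014). The choice of basis is a variant of the positions of Lewis (1978) and Forster (2002). Crossings of random paths were used to bound the size of eigenvalues by Biswal, Lee and Rao (2010) and Kelner, Lee, Price and Teng (2011).

**Corollary 2.**

*(i) For distinct points in $\mathbb R^2$, the $j$-th eigenvalue of each of the four matrices in Section 2 has multiplicity at most $C_0j$.*

*(ii) Suppose only that the points are not all equal. Then $\lambda_2(L)$ and $\lambda_2(L_{\mathrm N})$ are simple if $l=1$, and have multiplicity at most $2C_0$ if $l=2$.*

The case $l=1$ follows from the classical theory of Gantmacher and Krein (2002), and is included for comparison. It shows that the univariate objective is continuously differentiable at every projection which does not collapse the data to a point. For $l=2$, the optimality check of Hofmeyr et al. has, on every dataset, the same order of cost as one gradient evaluation.

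## 4 Projections of Higher Dimension

In three dimensions many clusters can approach each other pairwise without crossing, and the conclusion fails.

**Theorem 3.** *Let $n\ge2$ and $N=6n^2-3n$. For every sufficiently small $\sigma$ there are $N$ distinct points in $\mathbb R^3$ for which $\lambda_2(L)$ has multiplicity $n-1\ge\sqrt{N/6}-1$. The same holds for $L_{\mathrm N}$.*

The proof adapts the perturbation method of Colin de Verdière (1986). The degeneracy can occur at an optimal projection. Place the configuration for $L$ in a three dimensional subspace of $\mathbb R^d$. Orthogonal projections do not increase distances, and $\lambda_2(L)$ is non-decreasing in the similarities. The projection onto this subspace is therefore a global minimiser among orthogonal projections, for the Euclidean metric.

## 5 Conclusions

With Gaussian similarities, spectral connectivity is a simple eigenvalue on the line, has bounded multiplicity in the plane, and has unbounded multiplicity from dimension three onwards. The constant given by our proof is very large, and we have not determined the best one. Nor do we claim that the rates $j$ and $\sqrt N$ are optimal. The proof uses both the decay and the analyticity of the Gaussian, and leaves open which other kernels satisfy Theorem 1.

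## A Proofs

### A.1 Proof of Theorem 1

Throughout this subsection $\sigma=1$, $k(x,y)=e^{-|x-y|^2/2}$, and $C$ denotes an absolute constant which may change from line to line. We use two substantial results from the literature. A *string graph* is the intersection graph of finitely many curves in the plane.

**Theorem 4** (Davies, Rzążewski, Spalding-Jamieson and Walczak, 2026). *A string graph with $n$ vertices and $E$ edges has a set of at most $C\sqrt E$ vertices whose removal leaves components with at most $2n/3$ vertices each.*

This was conjectured by Fox and Pach and claimed by Lee (2017), whose proof had a gap. The cited paper gives a complete proof.

**Theorem 5** (Ohsawa and Takegoshi, 1987). *If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $\varphi(x)>-\infty$, then there is an entire function $G$ with $G(x)=1$ and*

$$\int_{\mathbb C^2}|G(\zeta)|^2e^{-\varphi(\zeta)}(1+|\zeta-x|^2)^{-4}\,d\zeta\le Ce^{-\varphi(x)} .$$

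This form follows by extending from the point to a line, and then from the line to $\mathbb C^2$.

We begin with two reductions. Write $H=\mathrm{diag}(h_a)$. On the indices with $h_a\le0$ the matrix $H-A$ is negative definite, so there are fewer than $j$ of them. Restrict attention to the null vectors which vanish at these indices, losing fewer than $j$ dimensions. Then delete every index at which all these vectors vanish. Deletion does not increase the number of negative eigenvalues.

We may thus assume that all $h_a>0$, and that there are non-zero vectors $u_a$ spanning $\mathbb R^m$, $m\ge 2$, with

$$h_au_a=\sum_bA_{ab}u_b . \tag{2}$$

It suffices to prove that $m\le Cj$. Equation (2) is preserved by any invertible linear map of $\mathbb R^m$. Define

$$r_a=|u_a|,\qquad z_a=\frac{u_a}{r_a},\qquad W_{ab}=A_{ab}r_ar_b,\qquad \mu_a=\frac12\sum_bW_{ab}|z_a-z_b|^2 .$$

Since the $z_a$ are not all equal, $\mu_a>0$. By (2) we also have $\mu_a=\sum_bW_{ab}-h_ar_a^2$.

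**Lemma 6.** *After an invertible linear map of $\mathbb R^m$, we have $\sum_a\mu_a=1$ and $\sum_a\mu_az_az_a^\top=I/m$.*

**Proof:** For $T\in\mathbb R^{m\times m}$ let

$$\Phi(T)=\sum_{a,b}A_{ab}\big(|Tu_a||Tu_b|-\langle Tu_a,Tu_b\rangle\big)=\sum_{a,b}A_{ab}|Tu_a||Tu_b|-\sum_ah_a|Tu_a|^2 .$$

Suppose $T\ne0$ and $\Phi(T)=0$. Then all $Tu_a$ lie on one ray, so $H-A$ has a non-zero, non-negative null vector. By the Perron–Frobenius theorem its kernel is then one dimensional, contrary to $m\geq 2$.

By homogeneity, $\Phi(T)\ge c\|T\|^2$ for some $c>0$, so $\Phi$ has a minimiser on $\{\det T=1\}$. Apply this minimiser to the $u_a$, and rescale so that $\Phi(I)=\sum_a\mu_a=1$. For symmetric $E$ of trace zero,

$$0=\frac{d}{dt}\Phi(e^{tE})\Big|_{t=0}=2\sum_a\mu_a\langle z_a,Ez_a\rangle .$$

Hence $\sum_a\mu_az_az_a^\top$ is a multiple of $I$, and its trace is one. $\square$

We fix this normalisation, and regard $\mu$ also as a probability measure on the plane. A *cell* is a square $Q_y=y+[-\frac12,\frac12)^2$ with $y\in\mathbb Z^2$. The next three lemmas show that a small number of cells cannot carry much of $\mu$. In them $Y\subset\mathbb Z^2$ has $J$ elements, $\Omega=\bigcup_{y\in Y}Q_y$ and $n=J+j$. We write $a\in\Omega$ for $p_a\in\Omega$.

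Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. We use two standard descriptions of it.

- The squared norm is a constant multiple of $\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi$.
- The complexification of $\mathcal H$ consists of the functions $e^{-|x|^2/2}G(x)$, with $G$ entire and squared norm $\pi^{-2}\int_{\mathbb C^2}|G|^2e^{-|\zeta|^2}<\infty$.

For finite $S\subset\mathbb R^2$ define

$$P_S(x)=\sup\{|f(x)|:\ \|f\|_{\mathcal H}\le1,\ f|_S=0\}.$$

**Lemma 7.** *There is a finite set $S\subset\mathbb R^2$ with $|S|+\sum_{a\in\Omega}P_S(p_a)^2/h_a\le Cn$.*

**Proof:** We first establish a division property of $\mathcal H$. In one variable put $\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$ and

$$\mathcal If(x)=\sum_{q\in\mathbb Z}f(q)\,\mathrm{sinc}^2(x-q).$$

This function has Fourier support in $[-2\pi,2\pi]$ and $L^2$ norm at most $C\|f\|$, so $\mathcal I$ is bounded on the univariate space. The difference $g=f-\mathcal If$ vanishes on $\mathbb Z$. By Poisson summation we may therefore define

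$$\widehat{\mathcal Df}(\xi)=2i\sum_{q\ge0}\hat g\big(\xi+(2q+1)\pi\big)=-2i\sum_{q\ge0}\hat g\big(\xi-(2q+1)\pi\big).$$

Using the first sum for $\xi\ge0$ and the second for $\xi<0$ shows that $\mathcal D$ is bounded. Moreover $f=\mathcal If+\sin(\pi x)\mathcal Df$.

In two variables put $\psi_1=\sin\pi x_1$, $\psi_2=\sin\pi x_2$ and

$$\psi_3=1-\sum_{y\in Y}\mathrm{sinc}^2(x_1-y_1)\,\mathrm{sinc}^2(x_2-y_2).$$

The integer translates of $\mathrm{sinc}^2$ sum to one, so $0\le\psi_3\le1$. Also $|\psi_i|\le C\rho$ on $Y+[0,\rho)^2$ for $i=1,2,3$.

Let $f\in\mathcal H$ vanish on $Y$, and set $f_3=(\mathcal I\otimes\mathcal I)f$. The product $\psi_3f_3$ has Fourier support in $[-4\pi,4\pi]^2$, and so has norm at most $C\|f\|$. The function $g=f-\psi_3f_3$ vanishes on $\mathbb Z^2$, and so equals $\psi_1(\mathcal D\otimes I)g+\psi_2(\mathcal I\otimes\mathcal D)g$. Thus

$$f=\psi_1f_1+\psi_2f_2+\psi_3f_3,\qquad \|f_i\|\le C\|f\|, \tag{3}$$

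where each $f_i$ depends linearly on $f$.

For $1/\rho$ an integer, $\Omega$ is a disjoint union of $\rho^{-2}$ translates of $Y+[0,\rho)^2$. Consider the map $f\mapsto(f(p_a)/\sqrt{h_a})_a$ from $\mathcal H$ to $\ell^2$, with $a$ ranging over one translate. Let $\tau(q)$ be its $(q+1)$-th singular value, that is, its least norm on a subspace of codimension at most $q$.

The matrix $H^{-1/2}AH^{-1/2}$ has fewer than $j$ eigenvalues above one, so $\tau(j-1)\le1$. Applying (3), suitably translated, with each $f_i$ constrained to an optimal subspace of codimension $q$, gives

$$\tau(3q+J)\le C\rho\,\tau(q).$$

Fix an absolute $\rho$ with $C\rho\le1/4$. Then $\tau(4^in)\le4^{-i}$ for $i\geq0$, and hence $\sum_{q\ge n}\tau(q)^2\le4n$.

Intersecting the corresponding subspaces over all translates gives a subspace of codimension at most $Cn$, on which the map for all of $\Omega$ has squared Hilbert–Schmidt norm at most $Cn$. Therefore $B=(A_{ab}/\sqrt{h_ah_b})_{a,b\in\Omega}$ is a sum of two positive semi-definite matrices, one of rank at most $Cn$ and one of trace at most $Cn$. It follows that $\operatorname{tr}B(I+B)^{-1}\le Cn$.

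Finally we use determinantal sampling, in the spirit of Deshpande et al. (2006). Choose a subset $S$ of the data in $\Omega$ with probability $\det B_S/\det(I+B)$, where $B_S$ is the principal submatrix. Then $\mathbb E|S|=\operatorname{tr}B(I+B)^{-1}$. The quantity $P_S(p_a)^2/h_a$ is zero for $a\in S$, and otherwise equals the Schur complement $\det B_{S\cup\{a\}}/\det B_S$. Consequently

$$\mathbb E\sum_{a\in\Omega}P_S(p_a)^2/h_a=\sum_{S'}|S'|\frac{\det B_{S'}}{\det(I+B)}=\mathbb E|S| ,$$

and some $S$ satisfies the bound. $\square$

The next lemma converts vanishing to high order into a bound by a high power of $P_S$. Using Theorem 5 to take approximate roots in this way goes back to Demailly (1992). Let $c_0=10^{-4}$, and let $\mathcal B(y,t)$ denote a closed ball.

**Lemma 8.** *Let $S\subset\mathbb R^2$ be finite, and let $R\ge1$ satisfy $|S\cap \mathcal B(0,t)|\le c_0t^2$ for all $t\ge R$. Let $F:\mathbb C^2\to\mathbb C^m$ be entire, vanish to order at least $64$ at each point of $S$, and satisfy $|F(\zeta)|\le e^{|\zeta|^2}$ for $|\zeta|\le2R$. Then*

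$$|F(x)|^{1/16}\le CP_S(x)^2\qquad\text{for all } x\in\mathbb R^2 \text{ with } |x|<1.$$

**Proof:** Let $\chi(t)=\log t+(1-t^2)/2$ for $t\le1$, and $\chi(t)=0$ for $t>1$. Then $\chi$ is $C^1$ on $(0,\infty)$ and $\min\{0,\log t\}\le\chi(t)\le0$. Put $R_s=\max\{R,|s|/2\}$ and

$$\varphi_0(\zeta)=\frac{|\zeta|^2}4+4\sum_{s\in S}\chi\left(\frac{|\zeta-s|}{R_s}\right).$$

The complex Hessian of $\varphi_0$ is at least $\frac14-2\sum R_s^{-2}$ times the identity, where the sum is over those $s$ with $|\zeta-s|<R_s$. The terms with $|s|\le2R$ contribute at most $4c_0$ to this sum. The others have $2|\zeta|/3<|s|<2|\zeta|$, and contribute at most $36c_0$. Hence $\varphi_0$ is plurisubharmonic.

On a sphere $|\zeta|=t$ with $t\in[R,2R]$, only points with $|s|\le4R$ contribute to $\varphi_0$, and there are at most $16c_0R^2$ of them. For each of these,

$$\chi\left(\frac{|\zeta-s|}{R_s}\right)\ge-\log^+\frac{2R}{|t-|s||},$$

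and the right side has average at least $-4$ over $t\in[R,2R]$. There is therefore such a $t$ for which, on the whole sphere,

$$\varphi_0\ge t^2/4-256c_0R^2>t^2/16\ge\tfrac1{16}\log|F| .$$

Define $\varphi=\max\{\varphi_0,\frac1{16}\log|F|\}$ inside this sphere, and $\varphi=\varphi_0$ elsewhere. Then $\varphi$ is plurisubharmonic and $\varphi\le|\zeta|^2/4$. Near each $s\in S$ we have $\varphi\le4\log|\zeta-s|+\mathcal O(1)$, so $e^{-\varphi}$ is not locally integrable at $s$.

We may assume $F(x)\ne0$. The function $G$ from Theorem 5 then has $G(x)=1$, vanishes on $S$, and satisfies

$$\int|G|^2e^{-|\zeta|^2}\le Ce^{-\varphi(x)}\le C|F(x)|^{-1/16}.$$

Using $e^{-|\cdot|^2/2}G$ in the definition of $P_S(x)$ gives the result. $\square$

**Lemma 9.** $\mu(\Omega)\le C\sqrt{n/m}$.

**Proof:** We may assume $\epsilon:=\sqrt{n/m}\le1$. We will construct a small subspace $\Lambda\subset\mathbb R^m$ outside which the $u_a$ contribute little to $\mu(\Omega)$.

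Take $S$ from Lemma 7. For $y\in Y$, let $R_y$ be the least $R\ge1$ such that $|S\cap \mathcal B(y,t)|\le c_0t^2$ for all $t\ge R$. By minimality, $R_y^2\le1+|S\cap \mathcal B(y,R_y)|/c_0$. Vitali's covering lemma then shows that at most $Cn$ cells meet $\bigcup_y \mathcal B(y,12R_y)$. Put

$$E_y=\sum_{a\in Q_y}P_S(p_a)^2/h_a,\qquad q_y=\lceil2\log_2(1+E_y/\epsilon)\rceil,\qquad U(x)=\sum_bk(x,p_b)u_b .$$

When $y$ is fixed we write $t_b=|p_b-y|$. Let $\Lambda$ be the span of the following vectors.

1. The sum $\sum_{b\in Q}u_b$, for each cell $Q$ meeting $\bigcup_y\mathcal B(y,12R_y)$.
2. The sum $\sum_{b\in\Sigma}e^{-t_b^2/2+2R_yt_b}u_b$, for each $y\in Y$ and each of six sectors $\Sigma$ of angle $\pi/3$ about $y$ which partition the complement of $\mathcal B(y,12R_y)$.
3. The partial derivatives of $U$ of order less than $64$ at each $s\in S$, and of order less than $q_y$ at each $y\in Y$.

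Since $q_y^2\le C(1+E_y/\epsilon)$, Lemma 7 gives $\dim\Lambda\le Cn/\epsilon$. Let $\Pi$ be the orthogonal projection onto $\Lambda^\perp$, and put $w_b=\Pi u_b$.

Suppose that $c_b\ge0$ and $\sum_b c_bu_b\in\Lambda$. The mean $\bar z$ of the $z_b$ with weights $c_br_b$ lies in $\Lambda$, so $|w_b|\le r_b|z_b-\bar z|$. The Cauchy–Schwarz inequality then gives

$$\Big(\sum_bc_b|w_b|\Big)^2\le\frac12\sum_{b,b'}c_bc_{b'}r_br_{b'}|z_b-z_{b'}|^2 . \tag{4}$$

For a cell $Q$ in item 1 we have $A_{bb'}\ge e^{-1}$ on $Q$, so the right side of (4) is at most $e\mu(Q)$. For a sector in item 2 we have

$$(p_b-y)\cdot(p_{b'}-y)\ge t_bt_{b'}/2\ge3R_y(t_b+t_{b'}).$$

Hence $c_bc_{b'}\le A_{bb'}e^{-t_b}$, and the right side of (4) is at most $\sum_b\mu_be^{-t_b}$. Now define

$$g_y=\sum_b\exp\Big(-\frac{t_b^2}2+\min\Big\{\frac{t_b^2}4,\,2R_yt_b\Big\}\Big)|w_b| .$$

Use the bound for cells on the terms with $t_b\le12R_y$, and the bound for sectors on the rest. Another application of Cauchy–Schwarz gives $g_y^2\le C\sum_b\mu_be^{-|p_b-y|}$, and so

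$$\sum_{y\in Y}g_y^2\le C. \tag{5}$$

For $|\zeta|\le2R_y$ we have $|\zeta|t_b\le|\zeta|^2+\min\{t_b^2/4,2R_yt_b\}$. This has two consequences. First,

$$\sum_bA_{ab}|w_b|\le Cg_y\qquad\text{for } a\in Q_y. \tag{6}$$

Second, the entire function

$$F_y(\zeta)=\sum_be^{-t_b^2/2+\zeta\cdot(p_b-y)}w_b$$

satisfies $|F_y(\zeta)|\le g_ye^{|\zeta|^2}$ for $|\zeta|\le2R_y$.

For real $x$ we have $F_y(x-y)=e^{|x-y|^2/2}\,\Pi U(x)$. By item 3, $F_y$ therefore vanishes to order at least $64$ on $S-y$, and to order at least $q_y$ at the origin. The Schwarz lemma gives $|F_y(\zeta)|\le e^4g_y2^{-q_y}$ for $|\zeta|\le1$. Combining this with Lemma 8, applied to $F_y/g_y$ with the origin moved to $y$, gives

$$|\Pi U(x)|\le Cg_y2^{-q_y/2}P_S(x)^2\qquad\text{for } x\in Q_y.$$

This is trivially true if $g_y=0$. By (2), $w_a=\Pi U(p_a)/h_a$, and hence

$$\sum_{a\in Q_y}|w_a|\le Cg_y2^{-q_y/2}E_y\le C\epsilon g_y .$$

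Together with (5) and (6), this yields

$$\sum_{a\in\Omega}\sum_bA_{ab}|w_a||w_b|\le C\epsilon . \tag{7}$$

Let $Z=\{a:|\Pi z_a|^2\le\frac12\}$. By Lemma 6, $\mu(Z)\le2\dim\Lambda/m$. In the sum

$$\mu(\Omega)=\frac12\sum_{a\in\Omega}\sum_bW_{ab}|z_a-z_b|^2,$$

the terms with $a\in Z$ or $b\in Z$ total at most $2\mu(Z)$. Every other term is at most $2W_{ab}\le4A_{ab}|w_a||w_b|$. By (7), $\mu(\Omega)\le Cn/(\epsilon m)+C\epsilon\leq C\epsilon$. $\square$

We now introduce the random walk. Let $(X_t)_{0\le t\le1}$ be the Markov chain which starts from $\mu$ and jumps from $a$ to $b\neq a$ at rate $W_{ab}/\mu_a$. It is stationary and reversible, and its expected number of jumps from $a$ to $b$ is $W_{ab}$. Its generator $\mathcal L$ satisfies

$$\mathcal Lz=-z,\qquad \langle f,(-\mathcal L-I)f\rangle_\mu=(rf)^\top(H-A)(rf), \tag{8}$$

where $(rf)_a=r_af_a$. Both identities follow from (2) and $\mu_a=\sum_bW_{ab}-h_ar_a^2$. Thus $e^tz_{X_t}$ is a martingale, and $-\mathcal L$ has fewer than $j$ eigenvalues below one.

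To draw the walk, choose points $\tilde p_a$, no three collinear, so close to the $p_a$ that disjoint segments $[p_a,p_b]$ and $[p_{a'},p_{b'}]$ remain disjoint. The *trace* of a path is the polygonal curve through the successive points $\tilde p_{X_t}$. If two traces meet, then either the paths share a state, or they make jumps $a\to b$ and $a'\to b'$ for which $[p_a,p_b]$ meets $[p_{a'},p_{b'}]$.

Call a pair $(a,b)$ *wide* if $\langle z_a,z_b\rangle<\frac12$. Set $\nu_{ab}=W_{ab}$ for wide pairs, and $\nu_{ab}=0$ otherwise. By the definition of $\mu$ and by Lemma 6,

$$\sum_b\nu_{ab}\le2\mu_a,\qquad \sum_{(a,b)\text{ not wide}}\mu_a\mu_b\le4\sum_{a,b}\mu_a\mu_b\langle z_a,z_b\rangle^2=\frac4m . \tag{9}$$

Given $\eta>0$, call a cell $Q$ *heavy* if $\mu(Q)>\eta$, and *light* otherwise. A path is *good* if none of its wide jumps has an end in a heavy cell. Let $X'$ be an independent copy of $X$, and let $\gamma$ be the probability that $X$ and $X'$ are both good and their traces meet.

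**Lemma 10.** $\gamma\le C(1/m+\eta)$.

**Proof:** Apply Doob's inequality first in $s$, conditionally on $X'$, and then in $t$, as in Cairoli (1970). This gives

$$\mathbb E\sup_{s,t}\langle z_{X_s},z_{X'_t}\rangle^2\le16e^4\,\mathbb E\langle z_{X_1},z_{X'_1}\rangle^2=16e^4/m .$$

Outside an event of probability $C/m$, every pair $(X_s,X'_t)$ is therefore wide. In particular the paths share no state.

It remains to bound the sum of $W_{ab}W_{a'b'}$ over quadruples of the following kind: the segments $[p_a,p_b]$ and $[p_{a'},p_{b'}]$ meet, the pairs $(a,a')$, $(a,b')$, $(b,a')$, $(b,b')$ are wide, and both jumps are permitted in a good path.

Place the origin at a common point of the two segments. Write $p_a=\alpha\xi$, $p_b=-\beta\xi$, $p_{a'}=\alpha'\xi'$ and $p_{b'}=-\beta'\xi'$, with unit vectors $\xi,\xi'$ and $\alpha,\beta,\alpha',\beta'\ge0$. With $\kappa=\alpha\beta+\alpha'\beta'$ we have

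$$\log\frac{W_{ab}W_{a'b'}}{W_{aa'}W_{bb'}}=-\kappa-(\alpha\alpha'+\beta\beta')\,\xi\cdot\xi',\qquad \log\frac{W_{ab}W_{a'b'}}{W_{ab'}W_{ba'}}=-\kappa+(\alpha\beta'+\beta\alpha')\,\xi\cdot\xi'.$$

One of these is at most $-\kappa$, so

$$W_{ab}W_{a'b'}\le e^{-\kappa}\,(\nu_{aa'}\nu_{bb'}+\nu_{ab'}\nu_{ba'}). \tag{10}$$

For fixed $(a,b)$, the bracket sums over $(a',b')$ to at most $8\mu_a\mu_b$. There are three cases.

- *One of the two jumps is not wide.* By (9) and (10), these quadruples contribute at most $64/m$. In the remaining cases both jumps are wide, so all four points lie in light cells.

- *An end of one segment is within distance two of an end of the other.* Here $W_{ab}W_{a'b'}=\nu_{ab}\nu_{a'b'}$. By (9) the contribution is at most $16\sum\mu_a\mu_{a'}$, summed over $a,a'$ in light cells with $|p_a-p_{a'}|\le2$. This is at most $C\eta$.

- *Neither of the above holds.* Then the common point is at distance at least one from both ends of one of the segments, say $[p_a,p_b]$. Hence $\kappa\ge\alpha\beta\ge|p_a-p_b|/2$. By (10) the contribution is at most $16\sum\mu_a\mu_be^{-|p_a-p_b|/2}$, summed over $a,b$ in light cells. This is again at most $C\eta$. $\square$

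**Lemma 11.** *There is an absolute $c_1>0$ such that, if $X$ is good with probability at least $0.99$, then $\gamma\ge c_1/j$.*

**Proof:** The *type* of a path consists of its initial state, its final state and its set of jumps. There are finitely many types, and the type determines both the trace and whether the path is good. For a large integer $K$, take $\lfloor K\,\mathbb P(\text{type})\rfloor$ copies of the trace of each good type. Their intersection graph is a string graph with between $0.98K$ and $K$ vertices, and at most $\gamma K^2$ edges.

Apply Theorem 4 repeatedly to components with more than $K/(4j)$ vertices, until none remains. For $i\geq0$, consider the components split in this process whose size, divided by $K/(4j)$, lies in $((3/2)^i,(3/2)^{i+1}]$. They are disjoint, and so number at most $4j(2/3)^i$. By Cauchy–Schwarz, splitting them removes at most $CK\sqrt{\gamma j(2/3)^i}$ vertices. In total at most $CK\sqrt{\gamma j}$ vertices are removed. Suppose that $\gamma<c_1/j$, with $c_1$ so small that at least $0.97K$ vertices remain.

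Let the remaining components have sizes $K_i$, and let $V_i$ be the set of states visited by the paths of the $i$-th component. The sets $V_i$ are disjoint, and

$$\mu(V_i)\ge\mathbb P(X_0\in V_i,\ X_1\in V_i)\ge K_i/K,\qquad \sum_i\big(\mu(V_i)-K_i/K\big)\le0.03 .$$

The components with $K_i/K<0.9\mu(V_i)$ therefore contain at most $0.3K$ vertices. The others contain at least $0.67K$ vertices, so there are at least $2j$ of them. For each of these,

$$\langle\mathbf 1_{V_i},e^{\mathcal L}\mathbf 1_{V_i}\rangle_\mu\ge0.9\,\mu(V_i).$$

By Ky Fan's principle, the $2j$ largest eigenvalues of $e^{\mathcal L}$ sum to at least $1.8j$. But all its eigenvalues are at most one, and by (8) fewer than $j$ of them exceed $1/e$. The sum is thus at most $j+j/e<1.4j$, a contradiction. $\square$

*Proof of Theorem 1:* Take $\eta=c_2/j$, with the absolute constant $c_2$ so small that the term $C\eta$ in Lemma 10 is at most $c_1/(2j)$. Let $\Omega$ be the union of the heavy cells, of which there are at most $j/c_2$. By (9) and Lemma 9,

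$$\mathbb P(X\text{ is not good})\le2\sum_{a\in\Omega}\sum_b\nu_{ab}\le4\mu(\Omega)\le C\sqrt{j/m}.$$

If $m/j$ exceeds a sufficiently large absolute constant, this probability is at most $0.01$, while Lemma 10 gives $\gamma<c_1/j$. This contradicts Lemma 11. Hence $m\le Cj$. $\square$

### A.2 Proof of Corollary 2

Part (i) follows from (1) and Theorem 1.

For part (ii), consider a maximal group of $n$ coincident points, with common degree $d_a$. The points are not all equal, so $n<N$ and $d_a<N$. Using the centred indicator of the group as a test vector gives

$$\lambda_2(L)\le\frac{N(d_a-n)}{N-n}<d_a .$$

Also $\lambda_2(L_{\mathrm N})<1$, because $A$ is positive semi-definite with rank at least two. In both cases the matrix $H$ in (1) is therefore positive, and constant on groups. Every null vector $f=H^{-1}Af$ is then constant on groups.

Restricting $H-A$ to such vectors gives a form congruent to $H'-A'$, where $A'$ is the affinity matrix of the distinct points and $H'$ is positive diagonal. This form has at most one negative eigenvalue, and its nullity is at least the multiplicity in question.

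For $l=2$ we apply Theorem 1. For $l=1$, order the points increasingly. All minors of the Gaussian matrix $A'$ are then positive, and hence so are those of $H'^{-1}A'$. Such a matrix has simple eigenvalues (Gantmacher and Krein, 2002), so the nullity is at most one. $\square$

### A.3 Proof of Theorem 3

For $i=1,\dots,n$, let $T_i$ consist of the $6n-3$ points

$$(x,3i,0)\ \text{ and }\ (3i,x,2)\quad\text{for } x=3,4,\dots,3n,\qquad\text{and}\qquad(3i,3i,1).$$

Each $T_i$ is connected by steps of length one. For $i\ne k$, the points $(3k,3i,0)\in T_i$ and $(3k,3i,2)\in T_k$ are at distance two, and we call this pair a *bridge*. All other distances between different sets are at least $\sqrt5$.

Put $\epsilon=e^{-2/\sigma^2}$, and let $c=(c_{ik})_{i<k}$ range over the cube $[\frac12,\frac32]^{\binom n2}$. Move the upper point of each of the two bridges between $T_i$ and $T_k$ vertically, so that the bridge has similarity $\epsilon c_{ik}$. The displacements are $\mathcal O(\sigma^2)$, so every similarity changes by at most a bounded factor. All limits below are as $\sigma\to0$ with $n$ fixed, and are uniform in $c$.

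Write $L=L_0+\epsilon L_1$, where $L_0$ is the Laplacian of the edges within the sets $T_i$. The kernel of $L_0$ consists of the vectors constant on each $T_i$, and its other eigenvalues are at least a constant multiple of $\epsilon^{1/4}$. The matrix $L_1$ converges to the Laplacian of the bridges with weights $c_{ik}$. Also $D\to I$.

Let $M$ be $L$ or $L_{\mathrm N}$. It follows that $\lambda_n(M)=\mathcal O(\epsilon)$, while $\lambda_{n+1}(M)$ is at least of order $\epsilon^{1/4}$. Since also $\lambda_1(M)<\lambda_2(M)$, the span $\mathcal E(c)$ of the eigenvectors for $\lambda_2(M),\dots,\lambda_n(M)$ depends continuously on $c$.

For a unit vector $g\in\mathcal E(c)$, put $f=g$ if $M=L$, and $f=D^{-1/2}g$ otherwise. Then $Lf=\mathcal O(\epsilon)$, and so $L_0f=\mathcal O(\epsilon)$. Hence $f$ is within $\mathcal O(\epsilon^{3/4})$ of $\ker L_0$, and $f^\top L_0f=o(\epsilon)$. Therefore

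$$\mathcal E(c)\to\mathcal E_0:=\ker L_0\cap\mathbf 1^\perp,\qquad \epsilon^{-1}g^\top Mg=f^\top L_1f+o(1).$$

Identify $\mathcal E_0$ isometrically with $\mathcal E(c)$ through the polar factor of the orthogonal projection. The restriction of $\epsilon^{-1}M$ to $\mathcal E(c)$ becomes a quadratic form $q_\sigma(c)$ on $\mathcal E_0$. This form is continuous in $c$, and converges uniformly to

$$q(c)(f)=2\sum_{i<k}c_{ik}(f_i-f_k)^2,$$

where $f_i$ is the value of $f$ on $T_i$.

The map $q$ is a linear isomorphism from $\mathbb R^{\binom n2}$ onto the quadratic forms on $\mathcal E_0$. For small $\sigma$, the continuous map

$$c\mapsto\mathbf 1+c-q^{-1}(q_\sigma(c))$$

thus sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $q_\sigma(c)=q(\mathbf 1)$. This form is a multiple of the squared norm on $\mathcal E_0$. Hence $\lambda_2(M)=\dots=\lambda_n(M)<\lambda_{n+1}(M)$. $\square$
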